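# A Derivative-Free Proof of the Probabilistic Guarantee for Robust Counterfactual Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamman et al. (2023) showed that a counterfactual explanation with high *Stability* is likely to stay valid after a *naturally-occurring* model change. Their proof cites the sharp Gaussian concentration inequality, which contains all of the difficulty. We give a short, self-contained proof of their theorem with the same constant. We first remove the changed model from the problem, which leaves a sum of independent scalars. We then bound each summand using the fact that $(G+G')/\sqrt2$ is a standard Gaussian vector whenever $G$ and $G'$ are independent standard Gaussian vectors. This fact reduces an exponential moment to a variance, and it also shows that the largest variance of a 1-Lipschitz function is attained by a linear function. The proof takes no derivatives and uses no smoothing, entropy, isoperimetry, or stochastic calculus.

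## 1 Introduction

A counterfactual explanation tells a rejected applicant which nearby input a model would have accepted (Wachter et al., 2017). Acting on this advice takes time, and the model may be retrained in the meantime. Hamman et al. (2023) address this risk with a score, Stability, computed from the current model at Gaussian samples around the counterfactual. Their main theorem says that the output of the retrained model rarely falls far below this score.

Their argument conditions on the retrained model and applies the sharp Gaussian concentration inequality to all the samples jointly. For that inequality they refer to Boucheron et al. (2013), where it is derived from the Gaussian logarithmic Sobolev inequality. The complete proof is therefore much longer than its visible part. This leads to our question: *Can the guarantee be proved briefly from first principles, with no loss in the constant?*

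We show that it can. Our contributions are as follows:

- **Removing the changed model:** One conditional expectation places the failure event inside an event that depends only on the samples. No deviation bound conditional on the model is needed, and the model class need not be discrete (Theorem 1).
- **From exponential moments to variances:** Splitting a Gaussian vector into two independent halves shows that a variance bound for Lipschitz functions implies the matching exponential bound (Lemma 1).
- **The variance bound from the same splitting:** Applied to a function of maximal variance, the splitting produces an additive function. Such a function is linear, so its variance is explicit (Lemma 2).

### 1.1 Related Works

Upadhyay et al. (2021) and Black et al. (2021) study counterfactuals that survive model changes, and Dutta et al. (2022) propose a stability score for tree ensembles. The theorem considered here is Theorem 1 of Hamman et al. (2023); see also their journal version (2024). We keep their pointwise Lipschitz inequality, which is (10) below. Xu & Wu (2024) treat a different notion of model change using McDiarmid's inequality. Their sampling error term $2e^{-k\epsilon^2/2}$ does not improve as the sampling variance shrinks, so it does not recover the guarantee.

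The statements of our two lemmas are classical. Lemma 1 is due to Tsirelson, Ibragimov & Sudakov (1976), and Lemma 2 follows from the Gaussian Poincaré inequality. The shortest earlier proof of Lemma 1 that we know uses a covariance representation (Bobkov et al., 2001; see Bandeira et al., 2026, Theorem 13.9). The Maurey–Pisier rotation argument (Pisier, 1986) is also short, but it gives $\pi^2/8$ in place of the constant $1/2$ used here.

Our argument has several antecedents. The two suprema we study correspond to the spread constant and the subgaussian constant (Alon et al., 1998; Bobkov et al., 2006). Inequality (8) is the usual conditioning step of the martingale method. Identifying an extremizer from two independent copies is the doubling trick of Lieb (1990) and Geng & Nair (2014), and (7) is a Hoeffding projection.

Closest to our proof of Lemma 2 are Johnson (2004) and Courtade (2018). Working with gradients, they show that equality in the subadditivity of the Poincaré constant under convolution forces that constant to be attained by a linear function. We work with Lipschitz functions, for which a maximizer exists by compactness and gradients are unnecessary. We are not aware of an earlier proof of Gaussian concentration that combines the steps used here.

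## 2 Preliminaries

Let $m:\mathbb R^d\to[0,1]$ be the original model, and let the random function $M:\mathbb R^d\to[0,1]$ be the changed model. A counterfactual $x$ is valid for $M$ if $M(x)\ge 0.5$. We write $\|\cdot\|$ for the Euclidean norm. Throughout, $G$ and $G'$ are independent $\mathcal N(0,I_d)$ vectors.

**Definition 1 (Centered Lipschitz Functions).** A function $f:\mathbb R^d\to\mathbb R$ is $\gamma$-Lipschitz if $|f(u)-f(v)|\le\gamma\|u-v\|$ for all $u,v$. We write $\mathcal F$ for the set of 1-Lipschitz functions with $\mathbb E[f(G)]=0$.

**Goals:** We want to prove the guarantee without citing any concentration or functional inequality. Besides the basic rules of integration and Markov's inequality, we use only the Arzelà–Ascoli theorem: a pointwise bounded sequence of 1-Lipschitz functions on $\mathbb R^d$ has a pointwise convergent subsequence.

## 3 Main Theoretical Contributions

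We first recall the setting of Hamman et al. (2023). We then state the guarantee and the two lemmas behind it. Appendices A–C contain the complete proof.

### 3.1 Naturally-Occurring Model Change and Stability

**Definition 2 (Naturally-Occurring Model Change).** Let $m$ be $\gamma_m$-Lipschitz. The change from $m$ to $M$ is naturally-occurring if:

1. $\mathbb E[M(y)]=m(y)$ for every $y\in\mathbb R^d$.
2. Every realization of $M$ is $\gamma$-Lipschitz, for a fixed constant $\gamma$.
3. $\mathrm{Var}[M(y)]\le\nu$ for every $y$ on the data manifold, for a fixed constant $\nu$.

As in the original proof, the third condition is not needed.

**Definition 3 (Stability).** Let $X_1,\dots,X_k$ be i.i.d. $\mathcal N(x,\sigma^2I_d)$ samples. The Stability of $x\in\mathbb R^d$ is
$$R=R_{k,\sigma^2}(x,m)=\frac1k\sum_{i=1}^k\big(m(X_i)-\gamma\|x-X_i\|\big).$$

The samples are drawn independently of $M$. This is also the setting of Hamman et al., whose proof treats them as i.i.d. Gaussian given $M$. We take $(\gamma_m+\gamma)\sigma>0$, so that the bounds below are defined.

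### 3.2 Probabilistic Guarantee

**Theorem 1 (Probabilistic Guarantee).** *Let $x\in\mathbb R^d$, let the model change be naturally-occurring, and put $Z=\frac1k\sum_{i=1}^k(m(X_i)-M(X_i))$. Assume that $|\mathbb E[Z\mid M]-\mathbb E[Z]|<\epsilon'$ almost surely. Then for every $\epsilon>\epsilon'$,*
$$\Pr\big(M(x)\ge R-\epsilon\big)\ge1-\exp\left(\frac{-k(\epsilon-\epsilon')^2}{2(\gamma_m+\gamma)^2\sigma^2}\right).\tag{1}$$
*In particular, for every $\epsilon>2\epsilon'$,*
$$\Pr\big(M(x)\ge R-\epsilon\big)\ge1-\exp\left(\frac{-k\epsilon^2}{8(\gamma_m+\gamma)^2\sigma^2}\right).\tag{2}$$
*Both probabilities refer to the joint law of $M$ and the samples.*

Inequality (2) is the theorem of Hamman et al. The exponent in (1) also occurs at an intermediate step of their appendix.

**Intuition Behind Our Proof:** The penalty $\gamma\|x-X_i\|$ covers any increase that a changed model can make between $x$ and $X_i$. As a result, the deterministic number $\mathbb E[R]-\epsilon'$ lies below $M(x)$ whichever model occurs. The guarantee can fail only if the sample average $R$ overshoots its own mean.

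*Proof Sketch:* Failure forces $R-\mathbb E[R]>\epsilon-\epsilon'$. After rescaling, $R-\mathbb E[R]$ is a sum of $k$ independent copies of $f(G)$ for a single $f\in\mathcal F$. Markov's inequality and Lemma 1 then give (1). See Appendix C.1.

**Lemma 1 (Exponential Moment Bound).** *For all $f\in\mathcal F$ and $\lambda\ge0$, we have $\mathbb E[e^{\lambda f(G)}]\le e^{\lambda^2/2}$.*

*Proof Sketch:* Let $\Psi(\lambda)$ be the supremum of the left side over $\mathcal F$. Splitting $G$ gives $\Psi(\lambda)\le\Psi(\lambda/\sqrt2)^2$. After iterating, only the behavior of $\Psi$ near zero matters, and Lemma 2 controls it. See Appendix C.

**Lemma 2 (Variance Bound).** *For all $f\in\mathcal F$, we have $\mathbb E[f(G)^2]\le1$.*

*Proof Sketch:* For a maximizer $f$, each of $G$ and $G'$ alone explains at least half the variance of $f((G+G')/\sqrt2)$. No variance is left for an interaction between them, and this forces linearity. See Appendix B.

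**Remark 1 (One Sample Covers All Updates).** The proof bounds the probability of the event $\{R\le\mathbb E[R]+\epsilon-\epsilon'\}$, which does not involve $M$. On this event, $\tilde m(x)\ge R-\epsilon$ holds simultaneously for all $\gamma$-Lipschitz models $\tilde m$ with $\mathbb E[m(X_1)-\tilde m(X_1)]\le\epsilon'$. Indeed, taking expectations in (10) with $\tilde m$ in place of $M$ gives $\mathbb E[R]\le\tilde m(x)+\epsilon'$. Repeated updates within this class therefore need no union bound.

## 4 Discussion

The table compares complete proofs of Theorem 1. The first three combine the reduction of Hamman et al. with a known proof of sharp Gaussian concentration.

| Route | What the concentration step requires |
|---|---|
| Entropy method, as cited by Hamman et al. | Tensorization of entropy, a two-point logarithmic Sobolev inequality, the central limit theorem, smoothing, Herbst's differential inequality |
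| Brownian motion | The heat semigroup, Itô's formula, a bound for continuous martingales |
| Covariance representation | Smoothing, differentiation along a Gaussian interpolation, Gaussian integration by parts, a differential inequality |
| This paper | The splitting (4) used twice, existence of a maximizer, the exponential series |

The earlier routes use the Lipschitz hypothesis as a bound on a gradient, so they must pass through smooth functions and establish an identity or inequality for gradients. We use the hypothesis directly, through the fact that translation and averaging preserve it. The argument therefore applies as written to ReLU networks and to the nonsmooth penalty in $R$.

**Limitations:** The simplification concerns the whole proof, including its prerequisites. An argument that quotes Gaussian concentration, or the covariance identity, can be shorter on the page. Our method gives bounds in terms of the global Lipschitz constant only. Like the original theorem, it does not cover the relaxed Stability score used in the experiments of Hamman et al.

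## References

Alon, N., Boppana, R., and Spencer, J. An asymptotic isoperimetric inequality. *Geometric and Functional Analysis*, 8, 1998.

Bandeira, A. S., Singer, A., and Strohmer, T. Mathematics of Data Science. arXiv:2607.11938, 2026.

Black, E., Wang, Z., Fredrikson, M., and Datta, A. Consistent counterfactuals for deep models. arXiv:2110.03109, 2021.

Bobkov, S. G., Götze, F., and Houdré, C. On Gaussian and Bernoulli covariance representations. *Bernoulli*, 7, 2001.

Bobkov, S. G., Houdré, C., and Tetali, P. The subgaussian constant and concentration inequalities. *Israel Journal of Mathematics*, 156:255–283, 2006.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

Courtade, T. A. Bounds on the Poincaré constant for convolution measures. arXiv:1807.00027, 2018.

Dutta, S., Long, J., Mishra, S., Tilli, C., and Magazzeni, D. Robust counterfactual explanations for tree-based ensembles. *ICML*, 2022.

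Geng, Y. and Nair, C. The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. *IEEE Transactions on Information Theory*, 60, 2014.

Hamman, F., Noorani, E., Mishra, S., Magazzeni, D., and Dutta, S. Robust counterfactual explanations for neural networks with probabilistic guarantees. *ICML*, 2023. arXiv:2305.11997.

Hamman, F., Noorani, E., Mishra, S., Magazzeni, D., and Dutta, S. Robust algorithmic recourse under model multiplicity with probabilistic guarantees. *IEEE Journal on Selected Areas in Information Theory*, 2024.

Johnson, O. Convergence of the Poincaré constant. *Theory of Probability and Its Applications*, 48, 2004.

Lieb, E. H. Gaussian kernels have only Gaussian maximizers. *Inventiones Mathematicae*, 102, 1990.

Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

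Tsirelson, B. S., Ibragimov, I. A., and Sudakov, V. N. Norms of Gaussian sample functions. In *Proceedings of the Third Japan–USSR Symposium on Probability Theory*, Lecture Notes in Mathematics 550, 1976.

Upadhyay, S., Joshi, S., and Lakkaraju, H. Towards robust and reliable algorithmic recourse. *NeurIPS*, 2021.

Wachter, S., Mittelstadt, B., and Russell, C. Counterfactual explanations without opening the black box: Automated decisions and the GDPR. *Harvard Journal of Law & Technology*, 31, 2017.

Xu, A. and Wu, T. Generally-occurring model change for robust counterfactual explanations. arXiv:2407.11426, 2024.

## Appendix A: Relevant Facts

**Envelope.** Every $f\in\mathcal F$ satisfies
$$|f(u)|=\big|\mathbb E[f(u)-f(G)]\big|\le b(u):=\|u\|+\mathbb E\|G\|.\tag{3}$$
All exponential moments of $b(G)$ are finite, because $\|G\|$ is at most the sum of the absolute values of $d$ independent standard normal variables.

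**Splitting.** Every $f\in\mathcal F$ can be written as
$$\sqrt2\,f\Big(\frac{u+v}{\sqrt2}\Big)=g(u)+h_u(v),\qquad\text{with } g\in\mathcal F\text{ and }h_u\in\mathcal F\text{ for all }u.\tag{4}$$
To see this, call the left side $F(u,v)$, and set $g(u)=\mathbb E[F(u,G')]$ and $h_u(v)=F(u,v)-g(u)$. Since $F$ is 1-Lipschitz in each argument, $g$ and $h_u$ are 1-Lipschitz. The function $h_u$ is centered by construction. The function $g$ is centered because $(G+G')/\sqrt2$ has the same law as $G$.

## Appendix B: Proof of Lemma 2

Let $V=\sup_{f\in\mathcal F}\mathbb E[f(G)^2]$, which is finite by (3). By (3) and Arzelà–Ascoli, a maximizing sequence has a subsequence converging pointwise to a 1-Lipschitz function $f$. By dominated convergence, $f\in\mathcal F$ and $\mathbb E[f(G)^2]=V$.

Split this $f$ as in (4), and put $Y=F(G,G')$ and $w=\mathbb E[g(G)^2]$. Then
$$2V=\mathbb E[Y^2]\overset{(a)}{=}w+\mathbb E[h_G(G')^2]\overset{(b)}{\le}w+V,\qquad\text{so } V\le w.\tag{5}$$
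Here (a) holds because $h_G(G')$ has mean zero given $G$, and (b) holds because every $h_u$ lies in $\mathcal F$.

The definition of $g$ and the symmetry of $F$ give
$$\mathbb E[Y\mid G]=g(G),\qquad\mathbb E[Y\mid G']=g(G').\tag{6}$$
Hence $\mathbb E[Yg(G)]=\mathbb E[Yg(G')]=w$, while $\mathbb E[g(G)g(G')]=0$. Expanding the square and using (5),
$$\mathbb E\big[(Y-g(G)-g(G'))^2\big]=2V-4w+2w\le0.\tag{7}$$

The functions $F$ and $g$ are continuous and $(G,G')$ has a positive density, so $F(u,v)=g(u)+g(v)$ for all $u,v$. Since $F(u,v)=F(u+v,0)$, we obtain
$$g(u)+g(v)=g(u+v)+g(0).$$
Thus $g-g(0)$ is additive. It is therefore linear over the rationals and, by continuity, over the reals. As $g\in\mathcal F$, it follows that $g(u)=\langle a,u\rangle$ with $\|a\|\le1$. Hence $V\le w=\|a\|^2\le1$. $\square$

## Appendix C: Proof of Probabilistic Guarantee

We first prove Lemma 1.

*Proof of Lemma 1.* Let $\Psi(\lambda)=\sup_{f\in\mathcal F}\mathbb E[e^{\lambda f(G)}]$, which is finite by (3). For every $f\in\mathcal F$,
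$$\mathbb E[e^{\lambda f(G)}]\overset{(a)}{=}\mathbb E\Big[e^{\lambda g(G)/\sqrt2}\;\mathbb E\big[e^{\lambda h_G(G')/\sqrt2}\,\big|\,G\big]\Big]\overset{(b)}{\le}\Psi(\lambda/\sqrt2)^2.\tag{8}$$
In (a) we replace $G$ by $(G+G')/\sqrt2$ and apply (4). In (b) we use $h_u\in\mathcal F$ and then $g\in\mathcal F$. Taking the supremum over $f$ and iterating gives $\Psi(\lambda)\le\Psi(\lambda/\sqrt n)^n$ whenever $n$ is a power of two.

For $0\le s\le1$ and $y\in\mathbb R$, the exponential series gives $e^{sy}\le1+sy+s^2y^2/2+s^3e^{|y|}$. Substitute $y=f(G)$ and take expectations. By Lemma 2 and (3),
$$\Psi(s)\le1+s^2/2+Cs^3\le e^{s^2/2+Cs^3},\qquad\text{where } C=\mathbb E[e^{b(G)}]<\infty.$$
Therefore, for every power of two $n\ge\lambda^2$,
$$\Psi(\lambda)\le\Psi(\lambda/\sqrt n)^n\le\exp\Big(\frac{\lambda^2}2+\frac{C\lambda^3}{\sqrt n}\Big).\tag{9}$$
The constant $C$ depends only on $d$, so letting $n\to\infty$ proves the lemma. $\square$

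### C.1 Proof of Theorem 1

Since $M$ is $\gamma$-Lipschitz,
$$R-Z=\frac1k\sum_{i=1}^k\big(M(X_i)-\gamma\|x-X_i\|\big)\le M(x).\tag{10}$$
The samples are independent of $M$. Hence $\mathbb E[R\mid M]=\mathbb E[R]$, and condition 1 of Definition 2 gives $\mathbb E[Z]=0$. Taking the expectation of (10) given $M$, we get, almost surely,
$$M(x)\ge\mathbb E[R]-\mathbb E[Z\mid M]>\mathbb E[R]-\epsilon'.\tag{11}$$

Put $L=(\gamma_m+\gamma)\sigma$ and $t=(\epsilon-\epsilon')/L>0$. Write $X_i=x+\sigma G_i$, where the $G_i$ are independent standard Gaussian vectors. The function
$$f(u)=\frac{m(x+\sigma u)-\gamma\sigma\|u\|-\mathbb E[R]}{L}$$
belongs to $\mathcal F$, and $R-\mathbb E[R]=\frac Lk\sum_{i=1}^kf(G_i)$. Therefore
$$\Pr\big(M(x)<R-\epsilon\big)\overset{(a)}{\le}\Pr\Big(\sum_{i=1}^kf(G_i)>kt\Big)\overset{(b)}{\le}e^{-kt^2}\big(\mathbb E[e^{tf(G)}]\big)^k\overset{(c)}{\le}e^{-kt^2/2}.$$
Here (a) follows from (11), (b) from Markov's inequality and independence, and (c) from Lemma 1. This proves (1). If $\epsilon>2\epsilon'$, then $\epsilon-\epsilon'>\epsilon/2>0$, and (2) follows. $\square$
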